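# Sharp variance bounds for two-level, three-level and mixed factorial designs with binary and ordinal outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomization variance of an estimated factorial effect involves the variance of the unit-level effects, which is not identifiable. Lu (2019a, b) bounded this term from below for binary outcomes and the equally weighted effects of two-level designs. We relax both restrictions. For binary outcomes, we give an explicit recursion and characterize the contrasts for which it always returns the sharp bound. They include every contrast in a $2^2$ design and every orthogonal polynomial effect in $3^K$ and mixed two- and three-level designs. For outcomes with three equally spaced levels, we obtain the sharp bound in closed form for all $2^K$ designs. For any integer scale and any integer contrast, we obtain it under an overlap condition on the marginal distributions. Each bound is attained at the given population size, by potential outcomes that minimize all convex measures of effect heterogeneity at once.

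## 1. Introduction

Factorial trials allow medical investigators to study several interventions in one group of patients. Many of their questions go beyond the standard effects of two-level factors on a binary end point. A drug may be given at three doses, or a combination therapy may be compared with the average of the other arms. A main effect may be averaged over the other factors with unequal weights (Zhao and Ding, 2022). The response may be graded as none, partial or complete.

In the potential outcomes framework (Neyman, 1923; Dasgupta et al., 2015), each of these effects has an unbiased estimator whose variance depends on the unobservable association between potential outcomes. The classic variance estimator omits the unidentifiable term and is conservative. For two arms, the best correction given the marginal distributions is known, both for binary outcomes (Robins, 1988; Ding and Dasgupta, 2016) and in general (Aronow et al., 2014). Lu (2019a) derived a correction for $2^2$ designs with binary outcomes, and named three-level designs and other outcome types as future directions. Lu (2019b) extended the correction to $2^K$ designs. For general contrasts, Gao et al. (2024) expressed the bound as a multi-marginal optimal transport problem, which they solve numerically.

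The same minimization appears in risk aggregation. The case of equally weighted binary variables is solved (Haus, 2015; Bernard et al., 2017). The general finite problem is NP-hard (Haus, 2015), and an arrangement that is best for all convex criteria need not exist (Bernard et al., 2014). In this paper we solve the problem explicitly in three settings that, to our knowledge, have not been solved before:

1. binary outcomes with unequal weights, for an exactly characterized class of contrasts;
2. three-level outcomes with equal weights;
3. integer outcomes and integer weights, under an overlap condition.

Section 2 sets up the framework. Section 3 states the bounds and the resulting variance estimator. Sections 4 and 5 give numerical and empirical illustrations, and Section 6 lists what remains open. All proofs are in Appendix A.

## 2. Randomization-based causal inference for factorial designs

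### 2.1. Factorial designs

Let $z_1,\dots,z_J$ be the treatment combinations. An effect is specified by a contrast $c=(c_1,\dots,c_J)'$. The standard effects of a $2^K$ design have $c_j=\pm2^{1-K}$. A three-level factor has linear and quadratic contrasts $(-1,0,1)$ and $(1,-2,1)$. Up to scale, the orthogonal polynomial effects of a design are Kronecker products of one-factor contrasts and vectors of ones. If every factor has two or three levels, their nonzero coefficients are therefore signed powers of two.

### 2.2. Randomization-based inference

Unit $i=1,\dots,N$ has fixed potential outcomes $Y_i(z_j)\in\{0,1,\dots,L\}$. The unit-level and average effects are
$$\tau_i=\sum_j c_jY_i(z_j),\qquad \bar\tau=N^{-1}\sum_i\tau_i .$$
We assign $n_j\ge2$ units to $z_j$ completely at random, so $N\ge 2J$. Let $\hat\tau$ be the contrast of the observed arm means. It is unbiased, and
$$\operatorname{Var}(\hat\tau)=\sum_j c_j^2S_j^2/n_j-S^2(\bar\tau)/N \tag{1}$$
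(Li and Ding, 2017). Here $S_j^2$ and $S^2(\bar\tau)$ are the variances, with divisor $N-1$, of the $Y_i(z_j)$ and of the $\tau_i$.

## 3. Improving the Neymanian variance estimator

### 3.1. Background

The classic estimator is $\widehat{\operatorname{Var}}_{\rm N}=\sum_jc_j^2s_j^2/n_j$, where $s_j^2$ is the sample variance in arm $j$. Its bias is $S^2(\bar\tau)/N$. We seek the smallest value $S^2_{\rm LB}(\bar\tau)$ of $S^2(\bar\tau)$ among populations of $N$ units with given marginal counts.

Arms with $c_j=0$ do not affect this problem, so from now on $J$ counts only the others. Put $a_j=|c_j|$ and relabel the arms so that $a_1\ge\dots\ge a_J>0$. Define
$$X_{ij}=\begin{cases}a_jY_i(z_j),&c_j>0,\\ a_j\{L-Y_i(z_j)\},&c_j<0,\end{cases}\qquad T_i=\sum_jX_{ij}=\tau_i+L\sum_{j:c_j<0}a_j .$$
A *table* is a matrix obtained from $(X_{ij})$ by permuting entries within columns. All tables have the same mean row sum $\bar T$, and
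$$S^2_{\rm LB}(\bar\tau)=\frac N{N-1}V,\qquad V=\min_{\text{tables}}\frac1N\sum_i(T_i-\bar T)^2 .$$
We call a table *least* if it minimizes $\sum_i\phi(T_i)$ for every convex $\phi$.

Let $\rho(x)=(x-\lfloor x\rfloor)(\lceil x\rceil-x)$. If every $a_j$ is an integer multiple of $a$, the row sums lie in $a\mathbb Z$, which gives the *rounding bound*
$$V\ge a^2\rho(\bar\tau/a). \tag{2}$$
A table attains (2) exactly when its row sums differ by at most $a$. Such a table is least, because on $a\mathbb Z$ a convex function lies above the line through its values at two adjacent points.

For binary outcomes with $a_j\equiv a$, equality in (2) is known (Bernard et al., 2017, Lemma 3.1; see also Haus, 2015, Theorem 1). In this case Lu (2019a, b) states the bound $\max\{|\bar\tau|(a-|\bar\tau|),0\}$. It agrees with (2) when $|\bar\tau|\le a$. For larger effects it is valid, but it is not sharp unless $\bar\tau/a$ is an integer. We regard (2) as the existing benchmark and do not claim this correction as new.

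### 3.2. Sharp lower bounds

We begin with a definition and two lemmas. For $A\subseteq\{1,\dots,J\}$, start from $\delta=0$, run through $j\in A$ in increasing order, and replace $\delta$ by $|\delta-a_j|$. Call the final value $g(A)$. It is the gap left when the weights are dealt out to two piles, each weight going to the lighter pile. The smallest possible gap is
$$g^*(A)=\min_{\varepsilon_j=\pm1}\Big|\sum_{j\in A}\varepsilon_ja_j\Big| .$$
We call $c$ *greedy* if $g(A)=g^*(A)$ for every $A$. This condition involves neither $N$ nor the outcomes.

**Lemma 1.** The contrast $c$ is greedy if (a) $J\le4$, or (b) every ratio $a_j/a_{j+1}$ is an integer.

**Lemma 2.** Let $M$ and $s$ be positive integers. Suppose a finite list of integers in $[-M,M]$ has its sum in $[-sM,sM]$. Then all but at most $(s+1)M-1$ of its terms can be partitioned into blocks with sum zero.

Both lemmas use familiar ideas. The dealing rule is that of Graham (1969), and the role of divisible sizes goes back to Coffman et al. (1987). Lemma 2 uses the ordering argument for zero-sum sequences of Lambert (1987).

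**Binary outcomes.** Let $L=1$, and let $p_j$ be the mean of the $Y_i(z_j)$. Put $q_j=p_j$ if $c_j>0$ and $q_j=1-p_j$ otherwise. Starting from the point mass $F_0$ at zero, define
$$F_j=\text{the distribution obtained by moving the lowest mass } q_j \text{ of } F_{j-1} \text{ to the right by } a_j. \tag{3}$$
Each step splits at most one atom. Thus $F_J$ has at most $J+1$ atoms and takes $O(J^2)$ operations to compute, whatever the value of $N$. An analogous column-by-column rule is used in approximation algorithms for scheduling (Grage et al., 2019). Our first theorem determines when the rule is exact.

**Theorem 1.** For binary outcomes, the identity
$$S^2_{\rm LB}(\bar\tau)=\frac N{N-1}\operatorname{Var}(F_J) \tag{4}$$
holds for all $N$ and all marginal counts if and only if $c$ is greedy. In that case $F_J$ is the distribution of the row sums of a least table.

By Lemma 1, formula (4) is the sharp bound for:

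- every real contrast in a $2^2$ design;
- every orthogonal polynomial effect in a $2^K$, $3^K$ or $2^{K_1}\times3^{K_2}$ design, and its restriction to any fraction;
- every orthogonal polynomial effect in a $4^K$ design, where the weights are powers of three;
- every comparison of one arm with the average of several others.

Divisibility cannot be dropped once weights are repeated often enough. Suppose $a>b$ and $a/b$ is not an integer. Two copies of $a$ and $r=2\lfloor a/b\rfloor+1$ copies of $b$ give $g=b>|2a-rb|\ge g^*$.

**Three-level outcomes.** Let $L=2$ and $a_j\equiv a$. This covers the standard effects of $2^K$ designs and their fractions, and the purely linear effects of $3^K$ designs. Let $w_j$ be the proportion of units with $Y_i(z_j)=1$, and put
$$\eta(A)=\sum_{j\in A}(1-w_j)+\sum_{j\notin A}w_j .$$
Let $\eta_0$ and $\eta_1$ be the minima of $\eta(A)$ over sets of even and odd size, respectively. The one whose parity matches $\#\{j:w_j>1/2\}$ equals $\sum_j\min(w_j,1-w_j)$. The other is larger by $\min_j|1-2w_j|$.

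**Theorem 2.** Let $L=2$ and $a_j\equiv a$, and let $d\in[0,1]$ be the distance from $\bar\tau/a$ to the nearest even integer. For all $N$ and all marginal counts, a least table exists and
$$S^2_{\rm LB}(\bar\tau)=\frac{N}{N-1}\,a^2\Big[d(1-d)+\max\{0,\ d-\eta_0,\ 1-d-\eta_1\}\Big]. \tag{5}$$

The first term is the rounding bound. The second arises because the parity of $\tau_i/a$ is the parity of the number of middle responses of unit $i$. The inequalities behind it are those of the parity polytope (Jeroslow, 1975). The theorem shows that parity is the only further obstruction, for every $J$ and $N$.

**General ordinal outcomes.** Let $L$ be arbitrary and let $c$ have integer entries; a rational contrast can be rescaled. Let $M\le La_1$ be the largest range of a column of $(X_{ij})$. Let $f_j(x)$ be the proportion of entries of column $j$ equal to $x$. For an integer $e\neq0$, define the overlap
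$$\kappa(e)=\sum_j\sum_x\min\{f_j(x),f_j(x+e)\}=\kappa(-e).$$

**Theorem 3.** Suppose there are nonzero integers $e_1,\dots,e_r$ with sum $1$ such that $\kappa(e_s)\ge4sM$ for $s=1,\dots,r$. Then a least table exists and
$$S^2_{\rm LB}(\bar\tau)=\frac N{N-1}\rho(\bar\tau). \tag{6}$$
In particular, (6) holds whenever $\kappa(1)\ge4M$.

Suppose, for instance, that every arm has two adjacent categories with proportions at least $\epsilon>0$. Then the rounding bound is sharp for all standard effects of a $2^K$ design once $2^K\ge4L/\epsilon$. By Bézout's identity, it is also sharp for any fixed integer contrast with greatest common divisor one, once further factors replicate each coefficient often enough. A related result for identical continuous marginals is due to Puccetti et al. (2013). Theorem 3 allows different marginals and gaps in their supports, and it holds at the given $N$.

The threshold $4M$ has the right order, since it cannot be replaced by $M-2$. Take $M\ge2$ and a large even $N$. Let one column have a single entry $M$ and zeros elsewhere. Let $2M-4$ columns be half zeros and half ones, and let any other columns vanish. Then $\kappa(1)=M-2$ and $\bar T\le M-1$. Every table has a row sum of at least $M$, so (6) fails.

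### 3.3. The sharpened Neymanian variance estimator

Each theorem expresses $V$ as a function of the marginal proportions. Let $\hat V$ be that function evaluated at the observed proportions, and define
$$\widehat{\operatorname{Var}}_{\rm S}=\widehat{\operatorname{Var}}_{\rm N}-\hat V/(N-1). \tag{7}$$
Write $\operatorname{Var}_{\max}$ for the largest value of (1) compatible with the marginal counts.

**Corollary 1.** Fix $c$ and $L$. Consider a sequence of populations covered by Theorem 1 with $c$ greedy, by Theorem 2, or by Theorem 3. Suppose that $N\to\infty$, that each $n_j/N$ has a positive limit, and that $\liminf N\operatorname{Var}(\hat\tau)>0$. Then $\widehat{\operatorname{Var}}_{\rm S}/\operatorname{Var}_{\max}\to1$ in probability. Wald intervals based on (7) have at least nominal asymptotic coverage, and exactly nominal asymptotic coverage along least tables.

This guarantee is asymptotic. We do not claim that (7) is conservative in expectation for every $N$.

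## 4. Numerical studies

Both examples are exact calculations for balanced $2^2$ designs. The sharp correction, as a proportion of $E(\widehat{\operatorname{Var}}_{\rm N})$, is $V/(4\sum_jc_j^2\sigma_j^2)$, where $\sigma_j^2=(N-1)S_j^2/N$.

**Example 1.** Compare the combined treatment with the other three arms, using $c=(-1,-1,-1,3)'$. Let the outcome be binary with means $(0.1,0.2,0.2,0.5)$. Since $\bar\tau=1$, the rounding bound is zero. After relabeling, the weights are $(3,1,1,1)$ and $q=(0.5,0.9,0.8,0.8)$. Recursion (3) gives:

| Step | Atoms | Masses |
|---|---|---|
| $F_1$ | 0, 3 | 0.5, 0.5 |
| $F_2$ | 1, 3, 4 | 0.5, 0.1, 0.4 |
| $F_3$ | 2, 4, 5 | 0.5, 0.3, 0.2 |
| $F_4$ | 3, 5 | 0.5, 0.5 |

Hence $V=1$, and the reduction is $1/10.64$, or 9.4%.

**Example 2.** Take the main effect $c=(-1,-1,1,1)'/2$ and a three-level outcome. Let the category proportions be $(0.90,0.05,0.05)$ in the first two arms and $(0.65,0.05,0.30)$ in the last two. Then $\bar\tau=1/2$, so the rounding bound is again zero. Here $d=1$, $\eta_0=0.2$ and $\eta_1=1.1$. Theorem 2 gives $V=0.2$, and the reduction is $0.2/2.11$, or 9.5%.

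## 5. Empirical example

Lu (2019a) analyzed the smoking cessation trial of Ahluwalia et al. (2006), which crossed nicotine gum with type of counseling. The arm sizes are $(189,188,189,189)$ and the numbers of abstainers are $(13,29,19,34)$. The last two arms received the gum.

For illustration, consider the effect of counseling type when the gum is given with probability $2/3$, that is, $c=(-1,1,-2,2)'/3$. The formulas of Lu (2019a, b) do not cover this contrast. We find $\hat\tau=0.081$. At the observed proportions, (3) gives unit-level effects $0$, $1/3$ and $2/3$ with masses $0.766$, $0.223$ and $0.011$, so $\hat V=0.0229$. The estimate (7) is 95.5% of the classic one. The 95% interval narrows slightly, from $(0.030,0.132)$ to $(0.032,0.131)$.

## 6. Concluding remarks

For binary outcomes, the sharp variance bound is now explicit for all contrasts in $2^2$ designs and for all orthogonal polynomial effects of two- and three-level factors. For the standard effects of $2^K$ designs, it is also explicit for three-level outcomes, and for longer scales with enough overlap.

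Several questions remain. First, when the overlap condition fails, our formulas do not cover non-greedy contrasts, scales with four or more levels, or three-level outcomes with unequal weights. An efficiently computable formula for all contrasts is unlikely, because deciding whether $V=0$ contains the number partitioning problem (Haus, 2015). Second, the best constant in the condition $\kappa(1)\ge4M$ lies between one and four, and we have not determined it. Third, our bounds treat one contrast at a time, and bounds for several contrasts need not be attained together.

## Appendix A. Proofs of lemmas, theorems and corollary

An *exchange* between rows $i$ and $k$ swaps their entries in some set of columns. It produces another table and preserves $T_i+T_k$. If it does not increase $|T_i-T_k|$, then it does not increase $\sum_m\phi(T_m)$ for any convex $\phi$. If it decreases $|T_i-T_k|$, then it strictly decreases the variance. A variance-minimizing table therefore has the following property.

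**(P)** If $T_i>T_k$, no subset of the differences $X_{ij}-X_{kj}$ has a sum strictly between $0$ and $T_i-T_k$.

**Proof of Lemma 1.** Consider any stage of the computation of $g(A)$, with current gap $\delta\ge0$ and remaining weights $b_1\ge\dots\ge b_r$. We show that $|\delta+\sum_s\varepsilon_sb_s|$ has a minimizer with $\varepsilon_1=-1$. By the symmetry of the other signs, the minimum is then unchanged when we replace $\delta$ by $|\delta-b_1|$ and delete $b_1$. Iterating gives $g^*(A)=g(A)$.

Take a minimizer with $\varepsilon_1=1$, and let $B$ be the total of the weights with sign $-1$. If $\delta=0$, reverse all signs. If $B\le b_1$, then $R=\sum_s\varepsilon_sb_s\ge0$ and $|\delta-R|\le\delta+R$, so we may again reverse all signs. It remains to treat $\delta>0$ and $B>b_1$.

(a) At least one weight has already been processed, and at least two weights have sign $-1$. Since $J\le4$, we have $r=3$, $\varepsilon_2=\varepsilon_3=-1$, and $\delta$ is the largest weight in $A$. The signed sum is $(\delta-b_3)+(b_1-b_2)$, with both terms nonnegative. Reversing the signs of $b_1$ and $b_2$ gives their difference, which is no larger in absolute value.

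(b) Add up the weights with sign $-1$ in decreasing order. A partial total below $b_1$ differs from $b_1$ by a multiple of the next weight, so the totals cannot jump over $b_1$. Since $B>b_1$, one partial total equals $b_1$. Reversing the signs of these weights and of $b_1$ leaves the signed sum unchanged. ∎

**Proof of Lemma 2.** Remove nonempty zero-sum blocks until none remains. If terms are left, their sum $\sigma$ is nonzero, and by symmetry we may assume $0<\sigma\le sM$.

Order the remaining terms as follows. When the running sum is at most zero, append a positive term; one exists because $\sigma>0$. When the running sum is positive, append a negative term if one is left, and a positive term otherwise. While negative terms remain, each step lands in $[1-M,M]$. Afterwards the running sums increase to $\sigma$. Thus all of them lie in $[1-M,sM]$.

The running sums are nonzero and distinct, because no zero-sum block remains. Hence at most $(s+1)M-1$ terms are left. ∎

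**Proof of Theorem 1.** Column $j$ has $Nq_j$ entries equal to $a_j$, and its other entries are zero. Write $P_{ij}=\sum_{l<j}X_{il}$. Call column $j$ *sorted* if there are no rows $i,k$ with
$$P_{ij}>P_{kj},\qquad X_{ij}=a_j,\qquad X_{kj}=0. \tag{8}$$
If all columns are sorted, induction on $j$ shows that the sums of the first $j$ entries of the rows have distribution $F_j$.

Suppose $c$ is greedy. Take a table whose first $j-1$ columns are sorted, and suppose rows $i,k$ satisfy (8). Let $A$ be the set of all columns in which these rows differ. Then $|T_i-T_k|\ge g^*(A)$.

In each column $l\in A$ with $l<j$, the weight $a_l$ lies in a row whose preceding partial sum is no larger than that of the other row. The two rows have therefore followed the dealing rule that defines $g(A)$ up to column $j-1$. Continue this rule through the columns $l\in A$ with $l\ge j$. The result is an exchange that leaves the first $j-1$ columns unchanged and makes $|T_i-T_k|=g(A)=g^*(A)$. It therefore increases no convex sum.

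This exchange moves $a_j$ from row $i$ to row $k$, so it strictly decreases $\sum_mP_{mj}X_{mj}$. There are finitely many tables, so column $j$ is sorted after finitely many such exchanges. Applying the argument for $j=1,\dots,J$ turns any table into one with row-sum distribution $F_J$, without increasing any convex sum. That table is least, and (4) follows.

Conversely, suppose $g(A)>g^*(A)$ for some $A$. Take $N$ even, $q_j=1/2$ for $j\in A$, and $q_j=0$ otherwise. Then $F_J$ has two atoms of mass $1/2$ at distance $g(A)$, so its variance is $g(A)^2/4$. Now split the rows into two halves, and give each weight in $A$ to one half according to signs attaining $g^*(A)$. This table has variance $g^*(A)^2/4$, so (4) fails. ∎

**Proof of Theorem 2.** Rescale so that $a=1$. Then $X_{ij}\in\{0,1,2\}$ and $\bar T-\bar\tau$ is an even integer. Let $A_i=\{j:X_{ij}=1\}$, and let $\triangle$ denote symmetric difference. In every table and for every $A$,
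$$T_i\equiv|A_i|\pmod 2,\qquad N^{-1}\sum_i|A_i\triangle A|=\eta(A). \tag{9}$$

*Lower bound.* If $T_i$ is odd, then $A_i$ differs from every set of even size. By (9), the proportion of odd row sums is at most $\eta_0$. Likewise, the proportion of even row sums is at most $\eta_1$. Let $t$ be an odd integer at distance $1-d$ from $\bar T$. Then
$$N^{-1}\sum_i(T_i-\bar T)^2=N^{-1}\sum_i(T_i-t)^2-(1-d)^2\ge1-\eta_0-(1-d)^2 .$$
Using an even integer at distance $d$ gives the bound $1-\eta_1-d^2$. Together with (2),
$$V\ge\max\{d(1-d),\ 1-\eta_0-(1-d)^2,\ 1-\eta_1-d^2\}. \tag{10}$$
The right side equals the bracket in (5).

*Attainment.* Take a variance-minimizing table. If its row sums differ by at most one, it is least and has variance $d(1-d)$, so equality holds in (10).

Otherwise, consider any rows with $T_i-T_k\ge2$. By (P), no difference $X_{ij}-X_{kj}$ equals $1$. Some difference is positive, so it equals $2$. Then (P) forces $T_i-T_k=2$. It also excludes a difference of $-1$, since $2-1=1$. All differences are therefore even, and $A_i=A_k$.

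It follows that the row sums lie in $\{t-1,t,t+1\}$ for some integer $t$, and both extremes occur. All rows with an extreme sum share one set $A_i=A$, and $|A|\equiv t+1\pmod 2$.

Fix rows $i,k$ with sums $t+1$ and $t-1$, and let $m$ be any row with sum $t$. We claim that $|A_m\triangle A|=1$. The differences $X_{ij}-X_{mj}$ sum to $1$, and they equal $\pm1$ exactly on $A_m\triangle A$. This set has odd size. Suppose its size is at least three.

- If both $1$ and $-1$ occur as differences, choose one column of each kind.
- Otherwise the unit differences all have the same sign. Since the total is $1$, some difference of absolute value $2$ has the opposite sign. Choose its column and two columns with unit differences.

In either case the chosen differences sum to zero. Exchanging these columns between rows $i$ and $m$ changes no row sum, so the new table also minimizes the variance. But now $A_i\ne A_k$, which we have shown to be impossible in such a table. This proves the claim.

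By (9), the proportion of rows with sum $t$ is exactly $\eta(A)$. Hence
$$V=1-\eta(A)-(\bar T-t)^2,\qquad|\bar T-t|<1 .$$
If $t$ is odd, then $\eta(A)\ge\eta_0$ and $|\bar T-t|=1-d$. If $t$ is even, then $\eta(A)\ge\eta_1$ and $|\bar T-t|=d$. In both cases $V$ is at most the right side of (10), which proves (5).

*The table is least.* Given a convex $\phi$, let $\ell$ be the affine function agreeing with $\phi$ at $t\pm1$, and put $\gamma=\ell(t)-\phi(t)\ge0$. For every integer $x$,
$$\phi(x)\ge\ell(x)-\gamma1_{\{x=t\}},$$
with equality on $\{t-1,t,t+1\}$. By (9), in any table the proportion of rows with sum $t$ is at most $\eta(A)$. Every table therefore satisfies $N^{-1}\sum_i\phi(T_i)\ge\ell(\bar T)-\gamma\eta(A)$, and our table attains equality. ∎

**Proof of Theorem 3.** We may assume $M\ge1$. Take a variance-minimizing table. Its row sums differ by at most $M$, since otherwise a single positive difference would violate (P). Suppose that $T_i-T_k\ge2$ for some rows $i,k$.

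Using exchanges that change no row sum, we will produce distinct columns $j_1,\dots,j_r$ with
$$X_{ij_s}-X_{kj_s}=e_s\qquad(s=1,\dots,r).$$
The resulting table still minimizes the variance. These differences sum to $1$, which contradicts (P). Hence the row sums differ by at most one, and the theorem follows from the equality case of (2).

Suppose $Q=\{j_1,\dots,j_{s-1}\}$ has been constructed. For each row $m\notin\{i,k\}$, the differences $X_{ij}-X_{mj}$ with $j\notin Q$ lie in $[-M,M]$. Their sum has absolute value at most $M+(s-1)M=sM$. Apply Lemma 2 to these differences, and call the cell $(m,j)$ *$i$-blocked* if $j$ is left outside the zero-sum blocks. Also call every cell of rows $i$ and $k$ $i$-blocked. Define *$k$-blocked* cells in the same way, using the differences $X_{kj}-X_{mj}$.

Because $N\ge2J$, the number of blocked cells of each kind is at most
$$\{(s+1)M-1\}(N-2)+2J<(s+1)MN .$$

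Suppose that for every $j\notin Q$ and every $x$, either all entries $x+e_s$ of column $j$ are $i$-blocked, or all entries $x$ of column $j$ are $k$-blocked. Then $N\min\{f_j(x),f_j(x+e_s)\}$ is at most the number of $i$-blocked entries $x+e_s$ plus the number of $k$-blocked entries $x$ in that column. Each column in $Q$ contributes at most one to $\kappa(e_s)$. Summing over $j$ and $x$ gives
$$\kappa(e_s)<2(s+1)M+(s-1)\le4sM,$$
contrary to assumption.

Some column $j\notin Q$ therefore contains an entry $X_{mj}=x+e_s$ that is not $i$-blocked and an entry $X_{m'j}=x$ that is not $k$-blocked. The rows $i,k,m,m'$ are distinct, because cells of rows $i$ and $k$ are blocked and $e_s\ne0$. Exchange between rows $i$ and $m$ their zero-sum block containing $j$, and do the same between rows $k$ and $m'$. No row sum and no column of $Q$ changes, and now $X_{ij}-X_{kj}=e_s$. Taking $j_s=j$ completes the step. ∎

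**Proof of Corollary 1.** Formulas (5) and (6) give Lipschitz functions of the marginal proportions. To see the same for (4), let $U$ be uniform on $(0,1)$. Then $F_j$ is the law of $F_{j-1}^{-1}(U)+a_j1_{\{U\le q_j\}}$. For two inputs $q$ and $q'$, the Wasserstein distance therefore satisfies
$$W_1(F_j,F_j')\le W_1(F_{j-1},F'_{j-1})+a_j|q_j-q_j'| .$$
Since the supports are bounded, $\operatorname{Var}(F_J)$ is Lipschitz in $q$.

Each observed proportion is unbiased and has variance at most $1/(4n_j)$. Thus $\hat V-V$ and $s_j^2-S_j^2$ tend to zero in probability, and so does $N(\widehat{\operatorname{Var}}_{\rm S}-\operatorname{Var}_{\max})$. Because $N\operatorname{Var}_{\max}\ge N\operatorname{Var}(\hat\tau)$ is bounded away from zero, the ratio $\widehat{\operatorname{Var}}_{\rm S}/\operatorname{Var}_{\max}$ tends to one.

The central limit theorem of Li and Ding (2017) implies that $(\hat\tau-\bar\tau)/\operatorname{Var}(\hat\tau)^{1/2}$ is asymptotically standard Normal when the outcomes are bounded, the arm proportions have positive limits, and $\liminf N\operatorname{Var}(\hat\tau)>0$. The coverage statements follow because $\operatorname{Var}_{\max}\ge\operatorname{Var}(\hat\tau)$, with equality for least tables. ∎
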